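# Constant-Factor Approximation Algorithms for Correlation Clustering on Prescribed Trees and Balanced Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract:** Balanced correlation clustering fixes the shape of a clustering and leaves only the placement of the vertices to the algorithm. We study this question for hierarchies of arbitrary depth, assuming that every pair of vertices carries information. First, given a dissimilarity matrix on $n$ vertices and any edge-weighted tree with $n$ marked nodes, we place the vertices on these nodes so that the expected number of pairs with an incorrect distance is within a constant factor of the minimum. Second, we give a constant-factor approximation for hierarchical correlation clustering with arbitrary level weights when all clusters of a level must have exactly the same size. Both algorithms run in polynomial time, and neither ratio depends on the depth or on the number of clusters. The second result rests on a rebalancing theorem. For every dendrogram and every chain of divisors of $n$, a single ordering of the vertices is nearly optimal for all cuts of the dendrogram and all sizes in the chain simultaneously.

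**Key words:** balanced clustering; hierarchical correlation clustering; ultrametric; tree metric; approximation algorithm

## 1 Introduction

The Correlation Clustering Problem (CorCP) of Bansal et al. [1] groups objects using pairwise judgments alone. Each edge of a complete graph is positive or negative. A partition pays one disagreement for each positive edge that it cuts and each negative edge that it keeps inside a cluster. The problem is APX-hard [2], and its approximation ratio has been brought below 1.39 [3]. Variants with a fixed number of clusters [4] and with bounded cluster sizes [5, 6] have also been studied.

Ji et al. [7] proposed the balanced CorCP, in which all clusters have equal size. They treated two clusters, assuming that each vertex has at least three times as many positive edges as negative edges. Their algorithm has ratio 24, and its two cluster sizes may differ by a factor of 3. Behind their problem lies a general question: can the data still be fitted within a constant factor when the shape of the answer is imposed?

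The imposed shape is often a hierarchy, such as processors within machines within racks. Fitting a hierarchy of unrestricted shape is a well-studied extension of the CorCP [8], with two standard objectives.

- One adds up weighted disagreements over the levels. Cohen-Addad et al. [9] obtained a constant ratio, which An et al. [10] improved.
- The other counts the pairs whose distance is wrong. Constant ratios are known for ultrametrics [11, 12] and tree metrics [13].

All these algorithms choose the tree themselves. Once the tree is fixed, the problem becomes a graph similarity problem. For such problems there are exact algorithms in low-rank cases [14] and approximations with additive error $\varepsilon n^2$ [15]. The latter give no ratio when the optimum is small.

The closest multiplicative result that we know is Ref. [16], which gives an approximation scheme for comparing two flat clusterings with prescribed sizes. Our contribution concerns unbounded depth. There, repairing one level disturbs the others, and these errors must not accumulate. We prove the following.

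(1) **Any prescribed tree.** Suppose the tree and its edge lengths are given, and each pair with a wrong distance counts once. We give a randomized 567-approximation (Theorem 2). For ultrametric targets the ratio is 113, even if the vertices have colors and the color of each leaf is prescribed (Theorem 1).

(2) **Simultaneous rebalancing.** Given a dendrogram and a chain of divisors of $n$, we construct one ordering of the vertices with the following property. For every size $m$ in the chain and every cut $P$ of the dendrogram, splitting the ordering into runs of length $m$ gives a 49-approximation to the partition into $m$-sets closest to $P$ (Theorem 3).

(3) **Balanced hierarchies with any level weights.** We give a constant-factor approximation for hierarchical correlation clustering with exactly equal cluster sizes on each level. The sizes may be prescribed or chosen by the algorithm (Theorem 4).

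To our knowledge, no constant ratio was known for the problems in (1) and (3). Both contain the two-cluster problem of Ref. [7] on all complete signed graphs, with exact balance. The problem in (3) also contains their version with any number of clusters.

Several ingredients come from earlier work. Solving the unconstrained problem and then repairing the solution is the approach of Refs. [17, 18]. Our dynamic program follows the pattern of subtree isomorphism [19]. The passage from trees to ultrametrics adapts Refs. [13, 20]. The rebalancing algorithm borrows from signed-digit arithmetic [21] and from the path-following bijections of Garsia and Milne [22].

Section 2 defines the problems. Section 3 describes the algorithms, Section 4 analyzes them, and Section 5 concludes.

## 2 Definitions and Formulation

Let $V$ be a set of $n\ge 2$ vertices. Pairs are unordered and have distinct members.

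**Definition 1 (Ultrametric and tree metric)** A *dissimilarity* is a rational-valued function on pairs. It is an *ultrametric* if $U(u,v)\le\max\{U(u,w),U(w,v)\}$ for all distinct $u,v,w$. It is a *tree metric* if it gives the path lengths between marked nodes of a tree with nonnegative edge lengths.

We write $d(D,D')$ for the number of pairs on which $D$ and $D'$ differ. We also use $d$ for edge sets and for partitions, identifying a partition with the set of pairs that it keeps together. In each case $d$ satisfies the triangle inequality.

**Definition 2 (Prescribed-tree CorCP, T-CorCP)** The input is a dissimilarity $D$ on $V$ and a target $T$ on a set $X$ of size $n$. The target is an ultrametric or a tree metric. The task is to find a bijection $\pi:V\to X$ minimizing
$$d(D,T^\pi),\qquad\text{where }T^\pi(u,v)=T(\pi(u),\pi(v)).$$
A pair counted by this objective is *violated*.

In the *colored* version, the points of $V$ and $X$ have colors, and $\pi$ must preserve them. The number of colors is arbitrary. We write $p(A)$ for the vector of color counts of a set $A$, and assume $p(V)=p(X)$.

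For example, give positive edges the value 1 and negative edges the value 2. Let $T$ be 1 within each half of $X$ and 2 across the halves. This is the balanced 2-CorCP.

**Definition 3 (Balanced hierarchical CorCP, BH-CorCP)** In the hierarchical CorCP, the input consists of $L$ complete signed graphs on $V$, with positive edge sets $E_1,\ldots,E_L$ and weights $w_1,\ldots,w_L>0$. The task is to find partitions $Q_1,\ldots,Q_L$, each refining the next, that minimize
$$\operatorname{cost}(Q)=\sum_{t=1}^L w_t\,d(E_t,Q_t).$$
The BH-CorCP also specifies sets $S_t$ of allowed sizes. All clusters of $Q_t$ must have one common size $s_t\in S_t$.

The sizes of a feasible solution satisfy $s_1\mid s_2\mid\cdots\mid s_L\mid n$. We assume that such a choice exists.

We use two known results.

**Fact 1** (Charikar and Gao [12]) Given a positive dissimilarity $D$, a randomized polynomial-time algorithm returns an ultrametric $U$ such that $\mathbb E\,d(D,U)\le5\,d(D,U^*)$ for every positive ultrametric $U^*$.

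Positivity is no restriction for us, since a common constant can be added to all values.

**Fact 2** (Cohen-Addad et al. [9]; see also Ref. [10]) The hierarchical CorCP has a polynomial-time $\rho$-approximation algorithm for an absolute constant $\rho$.

## 3 Algorithms

### 3.1 Aligning two ultrametrics

Let $U$ on $V$ and $W$ on $X$ be colored ultrametrics, and let $a_1<\cdots<a_L$ be the values taken by either of them. The clusters of level 0 are the singletons. For $t\ge1$, the level-$t$ clusters of $V$ are the classes of the relation "$u=v$ or $U(u,v)\le a_t$". The clusters of $X$ are defined from $W$ in the same way. A set that occurs on several levels counts as a separate cluster on each.

The *children* of a level-$t$ cluster $C$ are the level-$(t-1)$ clusters inside it. Fix a largest child $h(C)$. A *cross pair* of $C$ is a pair whose members lie in different children of $C$. Every pair is a cross pair of exactly one cluster, and its distance is $a_t$ when that cluster has level $t$.

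A *nested matching* $M$ is a matching between clusters of $V$ and clusters of $X$ with three properties:

- Partners have the same level.
- The two level-$L$ clusters are partners.
- The parents of any other two partners are partners.

A cluster is *dropped* if it is unmatched and its parent is matched. The dropped clusters on either side are disjoint, and every unmatched cluster lies in one of them.

For a cluster $C$ on either side, define its excess by
$$e(C)=\begin{cases}(p(C)-p(C'))_+,&\text{if }C\text{ has partner }C',\\ p(C),&\text{if }C\text{ is unmatched.}\end{cases}$$
Positive parts are taken coordinatewise, and $\|\cdot\|$ denotes the $\ell_1$ norm. For a matched cluster of positive level, put
$$\varphi(C)=\|e(C)\|\cdot|C\setminus h(C)|+\|(e(C)-e(h(C)))_+\|\cdot|h(C)|.\tag{1}$$
Put $\varphi(C)=0$ on level 0. Summing over both sides, define
$$F(M)=\sum_{C\text{ matched}}\varphi(C)+\sum_{C\text{ dropped}}\binom{|C|}{2}.\tag{2}$$

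Algorithm 1 has two phases. Step 1 matches the clusters, and Step 2 places the vertices.

> **Algorithm 1 Alignment algorithm**
>
> **Input:** Colored ultrametrics $U$ and $W$ with $p(V)=p(X)$.
>
> **Output:** A color-preserving bijection $\pi:V\to X$.
>
> 1. Compute a nested matching $M$ minimizing $F(M)$.
> 2. Process the pairs $(C,C')\in M$ in nondecreasing order of level. For each color, assign unassigned points of $C$ to unassigned points of $C'$ until one side runs out. Use points outside $h(C)$ first in $C$, and points outside $h(C')$ first in $C'$.
> 3. Return the resulting map $\pi$.

### 3.2 Rebalancing a dendrogram

A *dendrogram* $\mathcal H$ is a family of nonempty subsets of $V$, called clusters, any two of which are nested or disjoint. It contains $V$ and all singletons, so it forms a rooted tree. A *cut* is a partition of $V$ into clusters of $\mathcal H$.

Let $1=m_0<m_1<\cdots<m_J=n$, where each size divides the next. An ordering of $V$ defines nested partitions $R_0,\ldots,R_J$, where $R_j$ consists of consecutive runs of $m_j$ vertices.

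Listing the leaves of $\mathcal H$ from left to right does not work. With cluster sizes $m+1,m,\ldots,m,m-1$, it shifts every boundary, although moving one vertex would suffice.

We instead send the vertices through a network. A *cable of type $j$* is an ordered list of $m_j$ strands, and it joins an output of type $j$ to an input of type $j$. There are three kinds of devices.

- Each vertex $v$ has a *source*, placed at $\{v\}$, with one output of type 0.
- A *$j$-packer* has $m_j/m_{j-1}$ ordered inputs of type $j-1$ and one output of type $j$. It concatenates the incoming strands.
- A *$j$-unpacker* has one input of type $j$ and $m_j/m_{j-1}$ ordered outputs of type $j-1$. It splits the incoming strands into consecutive runs.

Packers and unpackers of index $j$ are called *$j$-devices*. A device is *inside* $C$ if it is placed at $C$ or at a descendant of $C$.

In Algorithm 2, Step 1 places the devices using one counter for each size. Steps 2 and 3 connect them and read off the ordering.

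> **Algorithm 2 Rebalancing algorithm**
>
> **Input:** A dendrogram $\mathcal H$ and the sizes $m_0,\ldots,m_J$.
>
> **Output:** An ordering of $V$.
>
> 1. For each $j=1,\ldots,J$, process the clusters $C$ from the leaves upward.
>    - Set $r:=1$ if $C$ is a singleton. Otherwise let $r$ be the sum of $r_j(A)$ over the children $A$ of $C$.
>    - While $r\ge2m_j/3$, place a $j$-packer at $C$ and subtract $m_j$ from $r$.
>    - While $r\le-2m_j/3$, place a $j$-unpacker at $C$ and add $m_j$ to $r$.
>    - Set $r_j(C):=r$.
> 2. Process the clusters $C$ from the leaves upward. For each type, join free outputs inside $C$ to free inputs inside $C$ arbitrarily, until one kind runs out.
> 3. One output remains free, and it has type $J$. Follow the strand from each source to this final output, and order the vertices by their positions there.

For example, let $\mathcal H$ have four triples below its root, and take the sizes $1,4,12$. Each triple receives a 1-packer with one free input. The root receives a 1-unpacker, which distributes one triple among the other three. This network contains a directed cycle, which the analysis permits.

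## 4 Analysis

### 4.1 Case 1: An arbitrary prescribed tree

**Lemma 1** Step 1 of Algorithm 1 can be carried out in polynomial time.

**Proof** For clusters $C\subseteq V$ and $C'\subseteq X$ of equal level, let $f(C,C')$ be the least contribution to Eq. (2) from them and their descendants, given that they are partners. On level 0 it is zero.

On a higher level we choose a matching between the two sets of children. A matched pair $(A,A')$ contributes $f(A,A')$, and an unmatched child $A$ contributes $\binom{|A|}{2}$. The remaining term $\varphi(C)+\varphi(C')$ depends only on the partners, if any, of $h(C)$ and $h(C')$. We enumerate these $O(n^2)$ choices. For each, the rest is a minimum-cost bipartite matching problem. ■

**Lemma 2** Algorithm 1 returns a color-preserving bijection with $d(U,W^\pi)\le F(M)$.

**Proof** Let $Y(C)$ be the set of points of $C$ still unassigned after the level of $C$ has been processed. If $C$ is unmatched, then $Y(C)=C$. If $C$ has partner $C'$, nestedness ensures that every assignment made so far that involves $C$ or $C'$ joins $C$ to $C'$. In both cases $p(Y(C))=e(C)$. In particular, no point is left after the top level.

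Let $C$ be matched and have positive level. Since points outside $h(C)$ are used first,
$$|Y(C)\setminus h(C)|=\|(e(C)-e(h(C)))_+\|.$$
A cross pair of $C$ that meets $Y(C)$ either joins $Y(C)$ to $C\setminus h(C)$, or joins $Y(C)\setminus h(C)$ to $h(C)$. Hence there are at most $\varphi(C)$ such pairs.

Now suppose $U(u,v)=a_t<W^\pi(u,v)$, and let $C$ be the level-$t$ cluster having $\{u,v\}$ as a cross pair. If $C$ is unmatched, the pair lies in a dropped cluster. If $C$ has partner $C'$, the pair meets $Y(C)$, since otherwise both images would lie in $C'$. The terms of Eq. (2) for $V$ therefore cover all these pairs. Symmetrically, the terms for $X$ cover the pairs with $U(u,v)>W^\pi(u,v)$. ■

We next construct a cheap nested matching. Fix any color-preserving bijection $\pi^*$ and use it to identify $X$ with $V$. In Lemmas 3 and 4, "violated" refers to $U$ and $W^{\pi^*}$, and $\Lambda=d(U,W^{\pi^*})$.

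Call clusters $C,C'$ of equal level on opposite sides *close* if
$$|C\cap C'|>\tfrac34\max\{|C|,|C'|\}.$$
Each cluster is close to at most one other. Define $M^*$ from the top down: match the two roots, and match two close clusters whenever their parents are partners.

**Lemma 3** For $M^*$, the sum of $\varphi(C)$ over the matched clusters on either side is at most $5\Lambda$.

**Proof** Every pair is a cross pair of exactly one cluster on each side. It thus suffices to bound $\varphi(C)$ by five times the number of violated cross pairs of $C$.

Let $C$ have positive level and partner $C'$, and write $H=h(C)$. Put
$$z=|H\setminus C'|,\qquad y=|(C\setminus H)\setminus C'|,\qquad k=|(C\setminus H)\cap C'|.$$
If $H$ has a partner $H'$, put $x=|(C\setminus H)\cap H'|$. Otherwise put $x=0$. There are three disjoint families of violated cross pairs.

(1) Each of the $z$ points forms one with each of the $k$ points, because exactly one member of the pair lies in $C'$.

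(2) Each of the $y$ points lies in a child $A\ne H$, so $|A|\le|C|/2$. It forms one with each point of $(C\cap C')\setminus A$, and there are more than $|C|/4$ such points.

(3) Each of the $x$ points forms one with each point of $H\cap H'$, because both lie in the same child of $C'$.

The number of violated cross pairs is therefore at least
$$zk+\tfrac14y|C|+\tfrac34x|H|.\tag{3}$$

We now bound $\varphi(C)$. Coordinatewise, $e(C)\le p(C\setminus C')$, so $\|e(C)\|\le z+y$. If $H$ is unmatched, this also gives
$$e(C)\le e(H)+p\big((C\setminus H)\setminus C'\big).$$
If $H$ has partner $H'$, then splitting off $H$ and $H'$ gives
$$e(C)\le e(H)+p\big((C\setminus H)\setminus(C'\setminus H')\big).$$
In both cases $\|(e(C)-e(H))_+\|\le y+x$. Since $k+y+|H|=|C|$,
$$\varphi(C)\le(z+y)(k+y)+(y+x)|H|=zk+y(z+|C|)+x|H|.$$
Closeness gives $z<|C|/4$, so this is at most five times expression (3). ■

**Lemma 4** For $M^*$, the sum of $\binom{|C|}{2}$ over the dropped clusters on either side is at most $4\Lambda$.

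**Proof** Let $C$ be dropped, let $A$ be its parent, and let $A'$ be the partner of $A$. We claim that each $v\in C$ belongs to at least $|C|/4$ violated pairs. Let $C'$ be the cluster on the opposite side that contains $v$ and has the same level as $C$.

If $C$ and $C'$ are not close, their symmetric difference has at least $|C|/4$ points. Each of them forms a violated pair with $v$.

If they are close, the parent of $C'$ is not $A'$, since otherwise they would be partners. Hence $v\in A\setminus A'$. Then $v$ forms a violated pair with every point of $A\cap A'$, and $|A\cap A'|>3|C|/4$.

The dropped clusters are disjoint and each pair has two members. Thus $\sum_C|C|^2/4\le2\Lambda$, which proves the lemma. ■

**Theorem 1** The colored T-CorCP with an ultrametric target has a randomized polynomial-time algorithm with expected ratio at most 113. If the input dissimilarity is also an ultrametric, Algorithm 1 is a deterministic 18-approximation.

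**Proof** Lemmas 1–4 give
$$d(U,W^\pi)\le F(M)\le F(M^*)\le2(5+4)\Lambda=18\,d(U,W^{\pi^*}).$$
This is the second statement.

For an arbitrary dissimilarity $D$ and target $W$, let $\pi^*$ be optimal, with value $OPT$. Since $W^{\pi^*}$ is an ultrametric, Fact 1 provides $U$ with $\mathbb E\,d(D,U)\le5\,OPT$. Run Algorithm 1 on $U$ and $W$. By the triangle inequality,
$$d(D,W^\pi)\le d(D,U)+18\big(d(D,U)+OPT\big).$$
The expectation is at most $113\,OPT$. ■

Colors allow us to pass to general trees.

**Theorem 2** The T-CorCP with an arbitrary tree metric as target has a randomized polynomial-time algorithm with expected ratio at most 567.

**Proof** The case $n=2$ is trivial. Otherwise let $\pi^*$ be optimal. Some vertex $o$ belongs to at most $2\,OPT/n$ violated pairs. We try all choices of $o$ and $o'=\pi^*(o)$ and keep the best result, so it suffices to analyze the correct choice.

Color $u\in V\setminus\{o\}$ by $\chi(u)=D(u,o)$, and color $x\in X\setminus\{o'\}$ by $\chi(x)=T(x,o')$. On these two sets define
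$$D'(u,v)=D(u,v)-\chi(u)-\chi(v),\qquad W(x,y)=T(x,y)-\chi(x)-\chi(y).$$
Root the tree at $o'$. Then $-W(x,y)/2$ is the weighted depth of the lowest common ancestor of $x$ and $y$, so $W$ is an ultrametric.

Let $B=\{u:\chi(u)\ne\chi(\pi^*(u))\}$. By the choice of $o$, we have $|B|\le2\,OPT/n$. The algorithm recolors a smallest set $B_0$ of vertices, moving them from surplus colors to deficient colors, so that the color counts of the two sides agree. It leaves $D'$ unchanged. Recoloring $B$ would also equalize the counts, so $|B_0|\le|B|$.

Permuting the images of $B\cup B_0$ turns $\pi^*$ into a bijection that preserves the new colors. A pair avoiding $B\cup B_0$ is violated in the new instance exactly when it was violated in the old one. The new optimum is therefore at most
$$OPT+n|B\cup B_0|\le5\,OPT.$$

Theorem 1 gives a bijection $\pi$ of expected cost at most $565\,OPT$ in the new instance. Extend it by $\pi(o)=o'$. Every $u\notin B_0\cup\{o\}$ satisfies $\chi(u)=\chi(\pi(u))$. Hence each pair violated in the original instance either meets $B_0$ or is violated in the new instance. At most $n|B_0|\le2\,OPT$ pairs meet $B_0$. ■

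### 4.2 Case 2: A balanced hierarchy with arbitrary weights

For a partition $P$ and a size $m$, define
$$\Delta(P,m)=\sum_{C\in P}|C|\cdot\big||C|-m\big|.$$

**Lemma 5** Every partition $Q$ into sets of size $m$ satisfies $d(P,Q)\ge\Delta(P,m)/2$.

**Proof** A vertex of $C\in P$ is clustered with $|C|-1$ others in $P$ and with $m-1$ others in $Q$. It thus belongs to at least $\big||C|-m\big|$ pairs on which the partitions differ. Sum over the vertices. ■

We now turn to Algorithm 2. Let $N_j(C)$ be the number of $j$-packers inside $C$ minus the number of $j$-unpackers inside $C$. Put $N_0(C)=|C|$ and $r_0(C)=0$. Step 1 ensures
$$r_j(C)=|C|-m_jN_j(C),\qquad |r_j(C)|<2m_j/3.\tag{4}$$

We use the following *counter property*: placing a $j$-device lowers $|r|$ by at least $m_j/3$, while adding counters never increases the sum of their absolute values.

**Lemma 6** Algorithm 2 returns an ordering in polynomial time. For each cluster $C$ and each $i<J$, at most $(r_{i+1}(C)-r_i(C))_+$ strands leave $C$ in cables of type $i$.

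**Proof** Inside $C$, the number of type-$i$ outputs minus the number of type-$i$ inputs is
$$N_i(C)-\frac{m_{i+1}}{m_i}N_{i+1}(C)=\frac{r_{i+1}(C)-r_i(C)}{m_i}.$$
After Step 2 has processed $C$, the number of free type-$i$ outputs inside it is the positive part of this quantity. Only these outputs can be joined to inputs outside $C$. This proves the bound.

Since $m_j$ divides $n$, Eq. (4) gives $r_j(V)=0$ for all $j$. So all inputs and outputs of type less than $J$ are eventually joined. Also $N_J(V)=1$, so exactly one output of type $J$, and no input, remains free.

By the counter property, there are at most $3n/m_j$ devices of index $j$. The network thus has polynomial size.

Every strand has a unique predecessor, except at a source, and a unique successor, except at the final output. The strands therefore form disjoint paths and cycles. The $n$ paths from the sources end at the $n$ distinct positions of the final output. ■

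Fix a cut $P$ and an index $j\ge1$, and write $m=m_j$. For $C\in P$, put $\delta(C)=\big||C|-m\big|$. Call $C$ *good* if $\delta(C)<m/3$, and *bad* otherwise. Define
$$\gamma=\sum_{C\text{ good}}\delta(C),\qquad\beta=\sum_{C\text{ bad}}|C|.$$
A good cluster has size greater than $2m/3$, and a bad cluster has $\delta(C)\ge m/3$. Consequently,
$$\Delta(P,m)\ge\frac m3(2\gamma+\beta).\tag{5}$$

**Lemma 7** Exactly one $j$-device lies inside each good cluster, and it is a packer. The whole network has at most $3(\gamma+\beta)/m$ unpackers of index $j$.

**Proof** Let $C$ be good. A subcluster $A$ with $|A|<2m/3$ receives no $j$-device and has $r_j(A)=|A|$. Since $2m/3<|C|<4m/3$, the subclusters of size at least $2m/3$ form a nonempty chain.

The smallest member $A$ of this chain starts with counter $|A|$ and receives exactly one packer. Each larger member $A'$ starts with counter $|A'|-m\in[-m/3,m/3)$ and receives no $j$-device. This proves the first statement and shows that $|r_j(C)|=\delta(C)$.

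All other $j$-devices are placed while combining the counters of the good clusters with the initial counters of the vertices in bad clusters. Their absolute values sum to $\gamma+\beta$. The counter property gives the second statement. ■

The next lemma is the reason that errors do not accumulate over the levels.

**Lemma 8** Let $C$ be good. The paths of all but at most $5\delta(C)$ vertices of $C$ pass through the $j$-packer inside $C$.

**Proof** Cable types change by one at each device, and every path runs from type 0 to type $J$. So each path meets a first $j$-packer, and before that it uses only types less than $j$. If this packer is outside $C$, the path has left $C$ in such a cable. Write $r_i=r_i(C)$ and $\delta=\delta(C)$. By Lemma 6, the number of these paths is at most
$$\sum_{i<j}(r_{i+1}-r_i)_+.\tag{6}$$

Let $k$ be the least index with $m_k\ge3\delta$. Then $k\le j$. For $k\le i\le j$, the integers $r_i$ and $|C|-m$ are congruent modulo $m_i$. By Eq. (4), they differ by less than $2m_i/3+\delta\le m_i$, so they are equal. Hence the terms of (6) with $i\ge k$ vanish, and $|r_k|=\delta$.

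If $k=0$, we are done. Otherwise $m_{k-1}<3\delta$. Since the sizes at least double at each step, sum (6) is at most
$$|r_k|+\sum_{i<k}|r_i|\le\delta+\frac23\sum_{i<k}m_i\le\delta+\frac43m_{k-1}\le5\delta.$$
■

**Theorem 3** Let $\mathcal H$ be a dendrogram on $n$ vertices, and let $1=m_0<\cdots<m_J=n$, where each size divides the next. Algorithm 2 computes nested partitions $R_0,\ldots,R_J$ in polynomial time, with all clusters of $R_j$ of size $m_j$. For every $j$, every cut $P$ of $\mathcal H$, and every partition $Q$ into sets of size $m_j$,
$$d(P,R_j)\le\frac{49}{2}\Delta(P,m_j)\le49\,d(P,Q).$$

**Proof** The second inequality is Lemma 5. For $j=0$, we have $d(P,R_0)=\Delta(P,1)/2$. So let $j\ge1$, and write $m=m_j$ and $\Delta=\Delta(P,m)$.

For a good cluster $C$, call the $m$ strands leaving its $j$-packer the *bundle* of $C$. Devices of index greater than $j$ keep a bundle together, in positions $qm+1,\ldots,(q+1)m$ of a cable for some integer $q$.

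Follow the bundle until it first reaches a $j$-unpacker or the final output. One of these must happen. Otherwise, as predecessors are unique, its strands would return to their own packer, which is impossible without passing a $j$-unpacker. Uniqueness of predecessors also shows that different bundles reach different unpackers or different runs of the final output.

Call a vertex *retained* if it lies in a good cluster, its path passes through that cluster's $j$-packer, and the bundle reaches the final output without meeting a $j$-unpacker. Two retained vertices in the same run of $R_j$ belong to the same cluster of $P$.

There are $\beta$ vertices in bad clusters. By Lemma 8, at most $5\gamma$ further vertices miss their packer. Each $j$-unpacker accounts for at most $m$ more. By Lemma 7 and inequality (5), the number of vertices that are not retained is at most
$$\beta+5\gamma+3(\gamma+\beta)=4(2\gamma+\beta)\le12\Delta/m.$$

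Let $b$ count the pairs kept together by $R_j$ but not by $P$, and let $b'$ count those kept together by $P$ but not by $R_j$. Each pair of the first kind contains a vertex that is not retained, so $b\le12\Delta$. Comparing the total numbers of pairs kept together gives
$$b'-b=\frac12\sum_{C\in P}|C|(|C|-m)\le\frac\Delta2.$$
Therefore $d(P,R_j)=b+b'\le49\Delta/2$. ■

**Theorem 4** The BH-CorCP has a polynomial-time $(50\rho+49)$-approximation algorithm, where $\rho$ is the constant in Fact 2. All size constraints are met exactly.

**Proof** Let $Q^*$ be optimal, with sizes $s_t^*$ and cost $OPT$. Ignoring the size constraints, use Fact 2 to compute a hierarchy $P=(P_1,\ldots,P_L)$ with $\operatorname{cost}(P)\le\rho\,OPT$.

Choose sizes $s_t\in S_t$ with $s_1\mid\cdots\mid s_L\mid n$ that minimize $\sum_tw_t\Delta(P_t,s_t)$. This is a shortest path problem on the pairs $(t,s)$.

Form a dendrogram from the clusters of all $P_t$, together with $V$ and the singletons. Run Algorithm 2 with the distinct sizes among $1,s_1,\ldots,s_L,n$. Let $Q_t$ be the resulting partition into runs of length $s_t$. Then $Q$ is feasible. Theorem 3, the choice of sizes, and Lemma 5 give
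$$\begin{aligned}
\sum_tw_t\,d(P_t,Q_t)&\le\frac{49}{2}\sum_tw_t\Delta(P_t,s_t)\le\frac{49}{2}\sum_tw_t\Delta(P_t,s_t^*)\\
&\le49\sum_tw_t\,d(P_t,Q_t^*)\le49\big(\operatorname{cost}(P)+OPT\big).
\end{aligned}$$
By the triangle inequality, $\operatorname{cost}(Q)\le50\operatorname{cost}(P)+49\,OPT$. ■

Call an ultrametric *balanced* if, for each radius, all closed balls of that radius have the same size.

**Corollary 1** Given a positive dissimilarity $D$, one can find in polynomial time a balanced ultrametric $U$ whose error $\sum_{\{u,v\}}|D(u,v)-U(u,v)|$ is at most $50\rho+49$ times the least error of any balanced ultrametric.

**Proof** Let $a_1<\cdots<a_k$ be the values of $D$. For $t<k$, put $E_t=\{D\le a_t\}$ and $w_t=a_{t+1}-a_t$, and allow all sizes.

A solution $Q$ defines a balanced ultrametric. A pair receives $a_t$ if it is first joined in $Q_t$, and $a_k$ if it is never joined. The error equals $\operatorname{cost}(Q)$.

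Conversely, the error of any balanced ultrametric $U$ equals $\int d(\{D\le\tau\},\{U\le\tau\})\,\mathrm d\tau$. In each interval $[a_t,a_{t+1})$, choose a threshold minimizing the integrand. The corresponding partitions form a feasible solution whose cost is at most this error. The two optima therefore coincide, and Theorem 4 applies. ■

## 5 Discussion and Conclusion

On complete data, constant-factor approximation survives two strong restrictions on the shape of a clustering. When each violated pair counts once, the target may be any given tree metric. When the levels have arbitrary weights, the target may be any hierarchy with equal cluster sizes on each level. We make no claim for arbitrary shapes combined with arbitrary level weights.

Two directions remain for further work.

- The constants have not been optimized. Much of the loss comes from fitting first and repairing afterward, so a relaxation that includes the target should do better.
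- Corollary 1 gives all nodes of a level the same height. It would be useful to fit a balanced tree in which each internal node may have its own height.
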